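# A Finite-State Pricing Rule Against an Explore-Then-Exploit Q-Learner at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

A seller whose competitor prices by Q-learning can respond with a second learning algorithm or with a fixed rule. Wang, Huang, Singh and Srinivasan show that a price-matching rule leaves both sellers weakly better off when the learner's discount factor is at least 1/2. Their theorem concerns two prices, linear demand and a continuous-time approximation of learning. We show that a different simple rule removes the restriction on the discount factor.

We analyze the exact discrete algorithm, with any finite price grid, any number of sellers and any finite memory. Profits are deterministic, and a strict competitive price secures the learner its competitive profit. A single Q-learner starts from a standard initialization, explores long enough, and then acts greedily. For every discount factor in $[0,1)$, the rule leads a symmetric market permanently to the monopoly price, except with probability exponentially small in the reciprocal of the learning rate. Each seller then earns at least what it can expect when all sellers use identical Q-learners. In a duopoly with one-period memory, the rule stores two bits and a bounded counter, and one rule serves all discount factors. Some extra memory is necessary: in the two-price model, no rule that reacts only to the learner's own state can attain the monopoly outcome below 1/2 after long exploration.

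Keywords: Algorithmic pricing, rule-based pricing, Q-learning, tacit collusion.

## 1 Introduction

Online sellers automate their prices in two broad ways. Some commit to a rule that maps observed prices into a response. Others use reinforcement learning to find a pricing policy by trial and error. Wang et al. (2023) ask which choice is better against a Q-learning competitor. They compare a market of Q-learners (the Q-Q scenario) with one in which a Q-learner faces a rule (the Q-R scenario).

Their Theorem 1 states that both sellers earn weakly more in the Q-R scenario if the learner's discount factor satisfies $\delta\ge 1/2$. The rule is price matching, and the learner explores first and exploits afterwards. The model has two sellers, two prices, linear demand and one-period memory. Learning is approximated by differential equations, and when the Q-R scenario has two absorbing states the better one is selected.

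The condition on $\delta$ has a natural explanation. A learner that best responds to a rule gives up undercutting only if it cares enough about the retaliation. Our research question is whether the advantage of rule-based pricing really depends on this patience.

We find that it does not. We construct a finite-state rule, the *ladder rule*, and obtain three results. They assume deterministic profits, a single explore-then-exploit Q-learner in the Q-R scenario, and the conditions on the market and the initial Q-values in Section 3.

First, for every $\delta\in[0,1)$ the rule can implement any price vector at which the learner leaves its competitive price and earns more than its competitive profit. If the learning rate is $\alpha$ and exploration lasts long enough, the failure probability is $O(e^{-c/\alpha})$. For a fixed rule and a fixed $\delta$, only $O(1/\alpha)$ periods after exploration miss the target. The result holds for every finite grid, number of sellers and memory length. It uses neither a continuous-time approximation nor equilibrium selection.

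Second, in a symmetric market, aiming the rule at the monopoly price makes every seller weakly better off than in the Q-Q scenario, up to this failure probability. This extends the conclusion of Wang et al. from $\delta\ge1/2$ to all $\delta$, including a fully myopic learner. With linear demand, a fine enough grid and small $\alpha$, another target makes the rule-based seller strictly better off.

Third, we identify the source of the threshold 1/2. In the two-price model it is a barrier for every rule, random or not, that reacts only to the learner's state. The ladder rule passes the barrier because it remembers a few things that the learner does not.

Section 2 reviews related work, and Section 3 describes the market and the algorithms. Section 4 presents the results, and Section 5 concludes. The proofs are in Appendix A.

## 2 Relevant Literature

One stream of research studies how Q-learners facing each other reach supra-competitive prices. Calvano et al. (2020) document the phenomenon by simulation. Banchio and Mantegazza (2022) explain it through a coupling of the learners' estimates, and Lambin (2024) through simultaneous experimentation. For the prisoner's dilemma with one-period memory, Bertrand et al. (2025) give conditions for cooperation in self-play. Liu et al. (2026) give conditions under which cooperation retains positive stationary frequency as exploration vanishes. Our comparison does not require solving these dynamics, because we bound the Q-Q profit by the joint-profit maximum.

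A second stream, closer to ours, asks how one player can steer a learner. Brafman and Tennenholtz (1996) compute teaching policies when the learner's Q-values are known, and test tit-for-tat variants experimentally when they are not. Littman and Stone (2001) show experimentally that fixed leader strategies can guide Q-learners. Arslantas et al. (2024) treat the manipulation of a Q-learner as a control problem for an opponent who knows the algorithm and tracks its Q-values. In pricing, Brown and MacKay (2023) study commitment to pricing rules against optimizing rivals, and Arunachaleswaran et al. (2024) study responses to no-regret learners. We add a convergence guarantee for a finite-state rule that neither tracks the Q-values nor knows the learning rate. The guarantee covers targets that a best-responding rival would reject.

Several ingredients come from earlier work. The rule is built around the win-stay, lose-shift strategy of Nowak and Sigmund (1993). It establishes high prices at the competitive state and at the target state separately, as happens in the Q-Q learning stages of Wang et al. (2023). The observation that a greedy learner keeps an action whose value is rising appears, for example, in Conjeaud (2026). Using a sum of Q-values as a potential goes back to analyses of real-time learning such as Koenig and Simmons (1993). The threshold in Proposition 1 is the trigger-strategy threshold of Friedman (1971).

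## 3 Competition With Pricing Algorithms

### 3.1 The Market

There are $n\ge2$ sellers. In each period $t=0,1,\dots$ they simultaneously choose prices from finite grids, and seller $i$ earns the deterministic profit $\pi_i(p_t)$. Past prices are public. Seller 1 always uses Q-learning. We write $p=(x,y)$, where $x$ is seller 1's price and $y$ is the vector of its rivals' prices.

**Assumption 1** *There is a price vector $L=(x_L,y_L)$ such that $\pi_1(x,y_L)<\pi_1(L)$ for all $x\neq x_L$, and $\pi_1(x_L,y)\ge\pi_1(L)$ for all $y$.*

This holds whenever the lowest grid prices form a strict Bertrand-Nash equilibrium and seller 1's profit is nondecreasing in its rivals' prices. No functional form is imposed on demand.

Let $\pi$ be $\pi_1$ rescaled by an increasing affine map to have minimum 0 and maximum 1, and put $N=\pi(L)$. A *target* is a price vector $H=(x_H,y_H)$ with
$$x_H\neq x_L,\qquad G:=\pi(H)>N .$$
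Assumption 1 then gives $y_H\ne y_L$. We write $\Gamma=G-N$ and $E=(x_H,y_L)$.

Fix a memory length $k\ge1$. The *state* is $s_t=(p_{t-k},\dots,p_{t-1})$, and $s_0$ is arbitrary. We refer to $n=2$, $k=1$ as the *baseline case*.

### 3.2 The Algorithms

#### 3.2.1 Rule-Based Algorithm

For $j=0,\dots,k$, the *rung* $u_j$ is the state consisting of $k-j$ copies of $L$ followed by $j$ copies of $H$. The outcome $H$ moves the market from $u_j$ to $u_{\min(j+1,k)}$.

Period $t$ is a *signal* if $p_{t-k}=\dots=p_t=E$. In a signal the learner persists with $x_H$ against the rivals' low prices, which suggests that it is still experimenting. Given a positive integer $K$, period $t$ is *lenient* if $t<K$ or if one of the periods $t-K,\dots,t-1$ was a signal.

The rule keeps one bit $z_j$ for each rung, initially 0. It also uses a fixed probability $\lambda$ with
$$0<\lambda\le \frac{\Gamma}{64(n-1)} .$$

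**Algorithm 1: The ladder rule for seller $i\ge2$ in period $t$**

1. If $s_t$ is not a rung, charge $y_{L,i}$.
2. If $s_t=u_j$, and the period is lenient or $z_j=1$, charge $y_{H,i}$.
3. If $s_t=u_j$, the period is not lenient and $z_j=0$, toss a private coin with heads probability $\lambda$. Charge $y_{H,i}$ on heads and $y_{L,i}$ on tails.
4. After a period with $s_t=u_j$, set $z_j=1$ if $p_t=H$, and $z_j=0$ otherwise.

Besides the state, the rule stores $k+1$ bits and a counter with values in $\{0,\dots,K\}$. These depend only on public prices, so several rule-based sellers need no communication. Their coins are independent.

In the baseline case the rule considers the high price only after the outcomes $L$ and $H$. In each of these two situations it charges the high price if both sellers did so the last time that situation arose. Otherwise it tries the high price only occasionally, unless the rival seems to be experimenting.

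#### 3.2.2 Q-learning Algorithm

We measure Q-values in per-period units, $q=(1-\delta)Q$, on the scale of $\pi$. This does not affect the learner's choices. Let $V_t(s)=\max_x q_t(s,x)$. With learning rate $\alpha\in(0,1]$ and discount factor $\delta\in[0,1)$, the learner updates one entry per period:
$$q_{t+1}(s_t,x_t)=(1-\alpha)\,q_t(s_t,x_t)+\alpha\big[(1-\delta)\pi(p_t)+\delta V_t(s_{t+1})\big].\tag{1}$$
We call the term in brackets the *backup*.

**Assumption 2** *The initial entries lie in $[0,1]$, and $q_0(s,x_L)\ge N$ for every state $s$.*

The usual initialization, which values each price against uniformly random rivals, satisfies this by Assumption 1. It is the one used by Wang et al. (2023).

The learner explores for $T$ periods. For $t<T$, each of its prices has conditional probability at least $\beta>0$ given the past. Uniform exploration is one example. For $t\ge T$, it chooses a maximizer of $q_t(s_t,\cdot)$, with arbitrary tie-breaking. Given the past, its choice is independent of the rivals' current randomization.

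### 3.3 Competition

In the Q-R scenario, sellers $2,\dots,n$ use the ladder rule. In the Q-Q scenario, all sellers use Q-learning.

To compare the two, we consider a *symmetric market*. The sellers share one grid, profits are invariant under relabeling, and joint profit is maximized at a vector $M=(p^M,\dots,p^M)$ that is a target. Let $\Pi^M=\pi_i(M)$. We take the Q-Q scenario to be symmetric too, in that the law of the price path is invariant under relabeling. Independent, identically configured learners started from a symmetric history have this property.

As in Wang et al., we compare long-run profits per period. We use definitions that favor the Q-Q scenario:
$$\Pi_i^{QR}=\liminf_{t\to\infty}\mathbb E\,\pi_i(p_t),\qquad \Pi_i^{QQ}=\limsup_{t\to\infty}\mathbb E\,\pi_i(p_t),$$
each computed in its own scenario.

## 4 Theoretical Analysis

Assumptions 1 and 2 are in force throughout. We begin with the Q-Q scenario, where an elementary bound is enough.

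**Lemma 1** *In a symmetric market, $\Pi_i^{QQ}\le\Pi^M$ for every seller $i$, whatever the learning parameters.*

The proof is in Appendix A.1. The substance of the comparison lies in the Q-R scenario, where no symmetry is needed.

**Lemma 2** *Fix a target $H$. There are constants $C,c>0$, depending only on the market, $H$, $k$, $\beta$ and $\lambda$, with the following property. Let $\delta\in[0,1)$ and $\alpha\in(0,1]$, and suppose that*
$$T\ge\frac{C}{\alpha(1-\delta)},\qquad K\ge C\log\frac{2}{1-\delta}.\tag{2}$$
*Then in the Q-R scenario, with probability at least $1-Ce^{-c/\alpha}$,*
$$\#\{t\ge T:\ p_t\ne H\}\le\frac{CK}{\alpha(1-\delta)}.\tag{3}$$
*In the baseline case, the condition on $K$ can be replaced by $K\ge C$.*

The proof is in Appendix A.2. The intuition is as follows. While the learner explores, signals are frequent and the rule is almost always lenient. The learner therefore comes to value $x_H$ on every rung at nearly $G$ or more.

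After exploration it may still prefer to undercut. The rule then withholds the high price, and the values of the undercutting prices fall. The value of $x_H$ does not fall, because that price is not being used. Eventually the learner tries $x_H$ again. Each unsuccessful try lowers its value by at most $\alpha$, so the rule has on the order of $1/\alpha$ chances to meet the learner at $H$.

Once the competing values are low enough, a single meeting settles the rung for good. The bit records the meeting, and the learner keeps choosing $x_H$. It never discovers that undercutting has become profitable again. None of these steps requires the learner to care about the future.

Combining the two lemmas gives the main result.

**Theorem 1** *Consider a symmetric market and any $\delta\in[0,1)$. Let $T$ and $K$ satisfy the conditions of Lemma 2 for the target in question.*

1. *Suppose the ladder rule has target $M$. With probability at least $1-Ce^{-c/\alpha}$, every seller $i$ earns $\Pi^M\ge\Pi_i^{QQ}$ in all but $CK/(\alpha(1-\delta))$ of the periods $t\ge T$. Moreover,*
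$$\Pi_i^{QR}\ge\Pi_i^{QQ}-Ce^{-c/\alpha}\qquad\text{for every } i.$$
2. *Suppose the ladder rule has a target $H$ with $\pi_2(H)>\Pi^M$. Then $\Pi_2^{QR}>\Pi_2^{QQ}$ for all $\alpha\le\alpha_0$, where $\alpha_0>0$ does not depend on $\delta$.*

*In the baseline case, one choice of $(\lambda,K)$ serves all $\delta$, $\alpha$ and $T$ covered by these statements.*

The proof is in Appendix A.3. The error term vanishes as $\alpha\to0$, which is the regime that a continuous-time approximation describes.

To see what the theorem says in the market of Wang et al., take demand $1-p_i+bp_{-i}$ with $b\in(0,1)$ and zero cost. Then $p^N=1/(2-b)$ and $p^M=1/(2-2b)$. Put $\Delta=p^M-p^N$. A seller charging $p^N+\Delta\xi$ against $p^N+\Delta\zeta$ earns $(p^N)^2+\Delta^2\phi(\xi,\zeta)$, where
$$\phi(\xi,\zeta)=-\xi^2+b\xi\zeta+2(1-b)\zeta .$$
Assumption 1 holds on every grid running from $p^N$ to $p^M$. Also,
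$$\phi(\xi,\zeta)+\phi(\zeta,\xi)=2(1-b)-(1-b)\big[(1-\xi)^2+(1-\zeta)^2\big]-b(\xi-\zeta)^2,$$
so $M$ maximizes joint profit. Part 1 therefore applies for every $b$, every such grid and every $\delta$.

Suppose the grid also contains $p^M-\Delta h$ with $0<h<(1-b)/(2-b)$. Then
$$\phi(1,1-h)=1-b-(2-b)h>0,\qquad \phi(1-h,1)=\phi(1,1)+h(2-b-h)>\phi(1,1).$$
Hence part 2 applies to the undercutting target $H=(p^M,p^M-\Delta h)$.

Simulation studies usually let exploration decay exponentially. The results carry over if the initial lenient phase outlasts the experimentation.

**Corollary 1** *Suppose instead that in period $t$ the learner picks a uniformly random price with probability $e^{-\omega t}$ and is greedy otherwise. There are constants $C,c>0$, depending only on the market, $H$, $k$ and $\lambda$, such that the conclusions of Lemma 2 and Theorem 1 hold with $T=K$ when (2) is replaced by*
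$$0<\omega\le c\,\alpha(1-\delta),\qquad K\ge\frac1\omega\Big(\frac1\alpha+\log\frac2\omega\Big).$$
*Here the choice of $K$ depends on $\omega$ and $\alpha$, also in the baseline case.*

The proof is in Appendix A.4.

Finally, we ask which features of these results are necessary. Call the rivals' pricing *state-based* if, given the past, $y_t$ is drawn from a fixed distribution that depends only on $s_t$. Matching and undercutting rules, with or without a price floor, are state-based.

**Proposition 1**

1. *Let $H$ be a target, let $d=\max_x\pi(x,y_H)$, and suppose that*
$$\delta<\delta^*:=\frac{d-G}{d-N}.$$
*Fix $\alpha$ and any state-based pricing by the rivals. The probability that $H$ has limiting frequency one tends to zero as $T\to\infty$.*
2. *If $\pi(p)<N$, then no pricing by the rivals can make $p_t=p$ for all large $t$.*

The proof is in Appendix A.5. In the two-price linear market with target $M$, we have $\phi(0,1)=2(1-b)$, $\phi(1,1)=1-b$ and $\phi(0,0)=0$. Thus $\delta^*=1/2$ for every $b$. Price matching already attains the lowest threshold at which a state-based rule can deliver the monopoly outcome there, and going lower requires additional memory. Part 2 shows that the requirement $G>N$ in Lemma 2 is necessary, apart from the boundary case $G=N$.

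## 5 Discussion and Conclusion

The advantage of a simple rule over a second Q-learner does not rest on the competitor's patience. Against a learner that eventually stops exploring, a rule with a small amount of extra memory can establish monopoly prices at any discount factor. For a manager, this means that a greedy learner can be led to terms chosen by its rival. For a policymaker, it means that requiring such algorithms to be myopic does not by itself prevent monopoly pricing.

The analysis has limits. The ladder rule is not price matching. Its designer must know $L$, $H$ and the learner's memory length, and must choose $\lambda$ small enough and $K$ large enough. Our constants are conservative, so the probability bound is informative only for small learning rates. We have not treated noisy profits, exploration that never vanishes, or several learners facing a rule-based seller at once.

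## A Theoretical Framework Details

Every backup lies in $[0,1]$ as long as all entries do. If $V_t\ge N$ everywhere, then by Assumption 1 the backup of any entry $(s,x_L)$ is at least $N$. Induction from Assumption 2 gives, against any rivals,
$$0\le q_t\le1,\qquad V_t(s)\ge q_t(s,x_L)\ge N\qquad\text{for all }s,t.\tag{A.1}$$
In particular, an update changes an entry by at most $\alpha$.

We use two standard inequalities.

- *Chernoff bound.* If each of $B$ successive trials succeeds with conditional probability at least $\rho$, then fewer than $\rho B/2$ succeed with probability at most $e^{-\rho B/8}$.
- *Ville's inequality.* A nonnegative supermartingale that starts at 1 ever reaches $a>1$ with probability at most $1/a$.

### A.1 The Q-Q Scenario (Proof of Lemma 1)

In every period, $\sum_i\pi_i(p_t)\le n\Pi^M$. By symmetry the $n$ terms have the same expectation, so each expectation is at most $\Pi^M$. ∎

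### A.2 Learning Dynamics of the Q-R Scenario (Proof of Lemma 2)

Put
$$\eta=\frac{\Gamma}{8k(k+2)},\qquad \gamma=N-\max_{x\ne x_L}\pi(x,y_L)>0 .$$
We may assume $\alpha\le\eta/3$, since for larger $\alpha$ the claim is trivial once $C$ is large. It is convenient to let the rivals toss their coins in every period and use them only under clause 3 of Algorithm 1.

#### A.2.1 Learning Stage 0: Exploration

We show that, with probability at least $1-2e^{-c/\alpha}$,
$$q_T(u_j,x_H)\ge G-\eta\qquad\text{for all }j.\tag{A.2}$$

*Deficits.* We track the entries $(u_j,x_H)$, each with benchmark $G$. In the baseline case we also track the entry $(E,x_L)$, with benchmark $G-(1-\delta)$. The *deficit* of a tracked entry is the positive part of its benchmark minus its value. Let $D_t\le1$ be the largest deficit at time $t$.

A *miss* is a period in which $s_t$ is a rung, $x_t=x_H$ and $y_t\ne y_H$. Misses occur only in non-lenient periods.

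Consider an update of a tracked entry that is not a miss. For $(u_j,x_H)$, the outcome is $H$ and the next state is a rung, so the backup is at least $G-\delta D_t$. For $(E,x_L)$ in the baseline case, the next state is $u_0$, so the backup is at least
$$\delta(G-D_t)\ge G-(1-\delta)-\delta D_t .$$
In both cases the new deficit of the updated entry is at most
$$(1-\alpha)D_t+\alpha\delta D_t=(1-\alpha(1-\delta))D_t.\tag{A.3}$$

A miss raises $D_t$ by at most $\alpha\theta$, where in general we take $\theta=1$. In the baseline case we may take $\theta=2(1-\delta)$. Indeed, a miss then leads to the state $E$, so its backup is at least
$$\delta\big(G-(1-\delta)-D_t\big)\ge G-2(1-\delta)-D_t .$$

*Complete blocks.* Divide time into consecutive blocks of length $\ell=3k+3$. Call a block *complete* if all coins in it show heads and the learner plays the following sequence:

- one period of $x_L$ if the state is a rung, or of $x_H$ if it is not;
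- then $k+1$ periods of $x_H$;
- then $k$ periods of $x_L$;
- then $k+1$ periods of $x_H$.

A block within the exploration phase is complete with conditional probability at least $\rho=(\beta\lambda^{n-1})^{\ell}$.

In a complete block the rivals charge $y_H$ on rungs and $y_L$ elsewhere. The first outcome is $(x_L,y_H)$ or $E$, so the next state is not a rung. The remaining outcomes are therefore $k+1$ copies of $E$, then $k$ copies of $L$, then $k+1$ copies of $H$. The block thus contains a signal, contains no miss, and updates every tracked entry. By (A.3), it multiplies $D$ by at most $1-\alpha(1-\delta)$.

Let
$$\Lambda=\frac2\rho\log\frac2\eta,\qquad B=\Big\lceil\frac{\Lambda}{\alpha(1-\delta)}\Big\rceil .$$
By (2) we may assume $T\ge(B+1)\ell$. The *window* consists of the last $B$ full blocks before $T$ and any remaining periods before $T$. If $S$ of these $B$ blocks are complete, then
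$$D_T\le(1-\alpha(1-\delta))^{S}+\alpha\theta\cdot\#\{\text{misses in the window}\}.\tag{A.4}$$
Except with probability $e^{-\rho B/8}$, we have $S\ge\rho B/2$. The first term of (A.4) is then at most $\eta/2$.

*Misses.* Let $r=\lfloor K/(2\ell)\rfloor\ge1$, and collect the blocks into consecutive groups of $r$. Call a group *silent* if it has no complete block. Within the exploration phase, this has conditional probability at most $e^{-\rho r}$.

A non-lenient period is not in the first group, and the group before its own must be silent. At most $B+1$ groups immediately precede a group that meets the window, and all of them end before $T$. Let $F$ be the number of these that are silent. The window contains at most $r\ell F$ misses. Successive conditioning gives
$$\mathbb E\,e^{\rho rF/2}\le\big(1+e^{-\rho r/2}\big)^{B+1}.$$
Since $B+1\le(\Lambda+2)/(\alpha(1-\delta))$, Markov's inequality yields
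$$\Pr\Big(\alpha\theta\,r\ell F>\frac\eta2\Big)\le\exp\Big(\frac{(\Lambda+2)e^{-\rho r/2}}{\alpha(1-\delta)}-\frac{\rho\eta}{4\ell\theta\alpha}\Big).$$
As $\theta\le2$, the right side is at most $\exp(-\rho\eta/(16\ell\alpha))$ whenever
$$e^{-\rho r/2}\le\frac{\rho\eta}{8\ell(\Lambda+2)}\cdot\frac{1-\delta}{\theta}.$$
This condition follows from $K\ge C\log(2/(1-\delta))$. In the baseline case $(1-\delta)/\theta=1/2$, so $K\ge C$ is enough. Together with (A.4), this proves (A.2).

#### A.2.2 Learning Stage 1: Settling the Rungs

Define floors $f_j$ and thresholds $g_j$ by
$$f_j=G-(k+2-j)\eta\quad(0\le j\le k),\qquad g_j=f_{j+1}\quad(j<k),\qquad g_k=G .$$
A *trial at rung $j$* is a period $t\ge T$ with $s_t=u_j$, $x_t=x_H$ and $q_t(u_j,x_H)<g_j$. It *succeeds* if $y_t=y_H$. Given the past and $x_t$, success has probability at least $\lambda^{n-1}$.

Let $n_0=\lfloor\eta/\alpha\rfloor-1$. Except with probability $(k+1)(1-\lambda^{n-1})^{n_0}\le Ce^{-c/\alpha}$,
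$$\text{no rung has } n_0 \text{ failed trials without an earlier success.}\tag{A.5}$$

**Claim.** *Suppose (A.2) and (A.5) hold. Then $q_t(u_j,x_H)\ge f_j$ for all $j$ and all $t\ge T$. After a successful trial at rung $j$, every visit to $u_j$ has outcome $H$.*

*Proof.* Consider first the time up to the first success at rung $j$, or all times if there is none. While the entry $(u_j,x_H)$ is below $g_j$, it changes only in failed trials. It starts at $G-\eta$ or higher, and any crossing of $g_j$ from above leaves it at $g_j-\alpha$ or higher. Since $\alpha(n_0+1)\le\eta$, the entry remains at least
$$\min\{G-\eta,\ g_j-\alpha\}-\alpha n_0\ \ge\ f_j .$$

For later times we use downward induction on $j$. Let $v\in[f_j,g_j)$ be the value of the entry just before the first success. The learner is greedy, so all other entries of the row $u_j$ are at most $v$. The success sets $z_j=1$.

If $j=k$, a greedy update with outcome $H$ replaces the entry $q$ by $q+\alpha(1-\delta)(G-q)$, and $G>v$. If $j<k$, the induction hypothesis shows that the backup of such an update is at least
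$$(1-\delta)G+\delta f_{j+1}\ge g_j>v .$$
In either case, the update takes a value that is at least $v$ to one strictly above $v$.

At the next visit to $u_j$, the price $x_H$ is therefore the unique greedy choice and $z_j=1$. The outcome is again $H$, and the other entries of the row remain unchanged. The same argument applies at every later visit. ∎

#### A.2.3 Learning Stage 2: Reaching the Target

Assume (A.2) and (A.5). Let $\tau\le\infty$ be the first successful trial at rung $k$. By the Claim, $p_t=H$ for all $t\ge\tau$. It is therefore enough to bound the number of periods with $p_t\ne H$ in $[T,t_1)$, uniformly over finite $t_1\le\tau$. All counts below refer to this interval.

*Types of periods.* Let $v_t=V_t(s_t)$, which equals $q_t(s_t,x_t)$, and let $w_t=v_t-\pi(p_t)$. Each period has exactly one of the following types.

| Type | Description | Lower bound on $w_t$ |
|---|---|---|
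| Stay | $s_t=u_k$ and $p_t=H$ | $0$ |
| Climb | $s_t=u_j$ with $j<k$, and $p_t=H$ | $-\Gamma/(8k)$ |
| Z | $s_t$ is a rung and $y_t=y_L$ | $7\Gamma/8$ |
| U | $s_t$ is a rung, $y_t\ne y_L$ and $p_t\ne H$ | $-1$ |
| X | $s_t$ is not a rung and $x_t\ne x_L$ | $\gamma$ |
| Y | $s_t$ is not a rung and $x_t=x_L$ | $0$ |

A stay with $v_t<G$ would be a successful trial at rung $k$, which is impossible before $\tau$. The bounds for climbs and type Z use $v_t\ge f_0=G-\Gamma/(8k)$. The remaining bounds follow from (A.1).

Let $Z,U,X,Y$ also denote the numbers of periods of these types. Their sum is the quantity to be bounded.

The outcome $H$ occurs only on rungs and leads to a rung. A climb is thus followed by a climb from the next rung, a stay, or a period of type Z or U. The same options, without the climb, follow a stay. Hence
$$\#\{\text{climbs}\}\le k(Z+U+1).\tag{A.6}$$
After $k$ consecutive periods of type Y, the state is $u_0$. Each run of such periods starts at $T$ or follows a period of type Z, U or X. Hence
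$$Y\le k(Z+U+X+1).\tag{A.7}$$

*The potential.* Let $\Phi_t\in[0,J]$ be the sum of all $J$ entries of $q_t$. If $s_{t+1}\ne s_t$, then $V_t(s_{t+1})=v_{t+1}$. If $s_{t+1}=s_t$, then $V_t(s_{t+1})=v_t$, and (1) gives $v_{t+1}\ge v_t-\alpha(1-\delta)w_t$. Writing $w^+=\max(w,0)$, we have in both cases
$$V_t(s_{t+1})\le v_{t+1}+\alpha(1-\delta)w_t^+ .$$
Substituting this into (1) gives
$$\frac{\Phi_{t+1}-\Phi_t}{\alpha}\le-(1-\delta)\big(w_t-\alpha w_t^+\big)+\delta(v_{t+1}-v_t).$$
Summing over the interval, we obtain
$$\sum_t\big(w_t-\alpha w_t^+\big)\le\frac{J/\alpha+1}{1-\delta}\le\frac{2J}{\alpha(1-\delta)}.$$
Since $\alpha\le1/2$, the table and (A.6) bound the left side from below by
$$\tfrac{7}{16}\Gamma Z+\tfrac12\gamma X-U-\tfrac18\Gamma(Z+U+1).$$
As $\Gamma\le1$, it follows that
$$\frac{\Gamma}{4}Z+\frac\gamma2X\le2U+1+\frac{2J}{\alpha(1-\delta)}.\tag{A.8}$$
It remains to bound $U$.

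*Lenient periods.* Let $I$ be the number of lenient periods. The entry for the state $(E,\dots,E)$ and the price $x_H$ is updated exactly at signals, and a signal leaves the state unchanged. At a signal $t\ge T$ this entry equals $v_t\ge N$, so it falls by
$$\alpha(1-\delta)\big(v_t-\pi(E)\big)\ge\alpha(1-\delta)\gamma .$$
There are therefore at most $1/(\alpha(1-\delta)\gamma)$ signals from $T$ onward. Every lenient period lies in $[T,T+K)$ or among the $K$ periods after one of these signals. Thus
$$I\le K\Big(1+\frac1{\alpha(1-\delta)\gamma}\Big).\tag{A.9}$$

*Probes.* A *probe* is a period governed by clause 3 in which at least one coin shows heads. Let $P$ be the number of probes and $R$ the number of periods governed by clause 3. Such a period has type Z unless it is a probe, so $R\le Z+P$.

The past determines whether clause 3 applies. When it does, a probe has conditional probability at most $\kappa=(n-1)\lambda\le\Gamma/64$. Since $1+(e-1)\kappa\le e^{2\kappa}$, the process $\exp(P-2\kappa R)$, with running counts from time $T$, is a supermartingale under the original law. By Ville's inequality, except with probability $e^{-1/\alpha}$,
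$$P\le2\kappa R+1/\alpha\qquad\text{at all times.}\tag{A.10}$$
Using $R\le Z+P$ and $2\kappa\le1/2$, we get
$$P\le\frac{\Gamma}{16}Z+\frac2\alpha.\tag{A.11}$$

*Periods of type U.* A period of type U is lenient, or is a probe, or switches a bit from 1 to 0. The number of switches from 1 to 0 exceeds the number from 0 to 1 by at most $k+1$. A switch from 0 to 1 occurs only in a lenient period or a probe, and its outcome is $H$, so that period is not of type U. Therefore
$$U\le I+P+k+1.\tag{A.12}$$

*Conclusion.* Substituting (A.11) and (A.12) into (A.8) gives
$$\frac\Gamma8Z+\frac\gamma2X\le2I+2k+3+\frac4\alpha+\frac{2J}{\alpha(1-\delta)}.$$
By (A.9), $Z$ and $X$ are at most a constant times $K/(\alpha(1-\delta))$. By (A.11), (A.12) and (A.7), so are $U$ and $Y$. These bounds do not depend on $t_1$.

Thus (3) holds whenever (A.2), (A.5) and (A.10) hold. The probability that any of them fails is at most $Ce^{-c/\alpha}$. ∎

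### A.3 Proof of Theorem 1

On the event (3), $p_t=H$ for all large $t$. Profits are bounded, so after enlarging $C$, bounded convergence gives
$$\Pi_i^{QR}\ge\pi_i(H)-Ce^{-c/\alpha}\qquad\text{for every }i.$$
Taking $H=M$ and applying Lemmas 1 and 2 proves part 1. For part 2, choose $\alpha_0$ so that $Ce^{-c/\alpha_0}<\pi_2(H)-\Pi^M$, and apply Lemma 1. In the baseline case, the conditions on $\lambda$ and $K$ involve none of $\delta$, $\alpha$ and $T$. ∎

### A.4 Proof of Corollary 1

Let $m$ be the number of the learner's prices, and define $\ell,\rho,B$ as in Appendix A.2.1 with $\beta=1/(2m)$. For small enough $c$, the bound on $\omega$ gives $\omega B\ell\le\log2$. Each price then has conditional probability at least $\beta$ throughout the first $B$ blocks. These blocks end by time $K$, since $K\ge1/\omega$.

The probability of any experiment from period $K$ onward is at most
$$\sum_{t\ge K}e^{-\omega t}\le\frac2\omega e^{-\omega K}\le e^{-1/\alpha}.$$
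Outside this event, the process coincides with one whose learner is greedy from $T=K$ onward.

In that process all periods before $T$ are lenient, so there are no misses and $D_t$ does not increase before $T$. The Chernoff bound for the first $B$ blocks then gives (A.2), except with probability $e^{-\rho B/8}$. Appendices A.2.2, A.2.3 and A.3 use no other property of the exploration phase, so they apply unchanged. ∎

### A.5 Proof of Proposition 1

*Part 1.* Let $u=(H,\dots,H)$. If $H$ has limiting frequency one, then so do the periods with $s_t=u$ and $p_t=H$. If the rivals choose $y_H$ at $u$ with probability less than one, the strong law of large numbers, applied to their choices at successive visits to $u$, shows that this event has probability zero. So suppose that they always choose $y_H$ at $u$.

Let $x_d$ attain $d$. The hypothesis $\delta<\delta^*$ means that
$$\sigma:=\tfrac12\big[(1-\delta)d+\delta N-G\big]>0 .$$
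By (A.1), every backup of the entry $(u,x_d)$ is at least $G+2\sigma$. Choose $n_1\ge1$ with $(1-\alpha)^{n_1}\le\sigma$. After $n_1$ updates of this entry, $V_t(u)\ge G+\sigma$ forever.

From then on, each greedy choice of $x_H$ at $u$ lowers the entry $(u,x_H)$ by at least $\alpha(1-\delta)\sigma$. After $T$ nothing else changes that entry. So if the $n_1$ updates take place before $T$, the outcome $H$ occurs at $u$ only finitely often.

Call a state *live* if some sequence of the learner's prices leads from it to $u$ with positive probability. If $s_T$ is not live, then almost surely $u$ is never visited again. If $s_T$ is live, then almost surely all earlier states were live too.

Let $S_0$ be the number of states. An exploration interval of length $S_0+1$ that starts in a live state updates $(u,x_d)$ with conditional probability at least some $\rho'>0$, which does not depend on $T$. The probability that $s_T$ is live and fewer than $n_1$ updates have occurred is therefore at most
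$$\Pr\Big(\mathrm{Bin}\big(\lfloor T/(S_0+1)\rfloor,\rho'\big)<n_1\Big).$$
This tends to zero as $T\to\infty$.

*Part 2.* If $p_t=p$ for all large $t$, then the state is eventually constant and the same greedy entry is updated in every period. By (1), that entry converges to $\pi(p)<N$. It equals $V_t(s_t)$, which contradicts (A.1). ∎
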